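\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}

\title{Distributed Equilibrium Tracking for Prosumer Energy Trading Games with Storage: Regret Bounds and a Sharp Loss Threshold under Metering Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a peer-to-peer energy market with batteries, a tracking error changes the stored energy and hence the later feasible sets. We study the quadratic trading game of Xie et al., with bounded loads and tariffs, and measure regret against a feasible path of generalized Nash equilibria that carries its own stored energy. If the horizon $T$ and a bound $P\in[1,T]$ on the path length $\Phi_T$ are known, a distributed price iteration has regret and constraint violation $\mathcal O(\sqrt{TP})$. If the grid limit is known not to bind and an explicit battery loss index $\Lambda$ is below one, the bound improves to $\mathcal O(1+\Phi_T)$. Metering errors enter both bounds additively. The threshold is sharp in the presence of such errors: for every $\Lambda>1$, and for every $\Lambda>0$ if the grid limit may bind, there is a market in which one exponentially small error forces regret or violation $\Omega(\sqrt{TP})$ on every algorithm. The bound stated by Xie et al.\ has order $T^{9/10}(1+\Phi_T)^{1/10}$ at best, and we show by an example that it does not hold for their algorithm.
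\end{abstract}

\section{Introduction}

Prosumers in a peer-to-peer (P2P) market generate, store and exchange energy. Their trades must match and they share a connection to the main grid, so the market outcome is modeled as a generalized Nash equilibrium (GNE) \cite{LeCadre,Belgioioso}. When loads change as fast as messages travel, this equilibrium has to be tracked online. The difficulty is measured by the length $\Phi_T$ of the equilibrium path over $T$ periods.

For strongly monotone games with shared constraints, Lu et al.\ \cite{Lu} give a dynamic regret bound that becomes $\mathcal O(T^{5/6}(1+\Phi_T)^{1/6})$ after tuning. Meng et al.\ \cite{Meng} give $\mathcal O(T^{7/8}+T^{5/6}\sqrt{\Phi_T})$ for time-varying constraints. For the P2P market, Xie et al.\ \cite[Theorem 2]{Xie} state a bound which, for a learning rate of order $t^{-\alpha}$ with $0<\alpha<1/2$, reads
\begin{equation}\label{old}
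\mathcal O\big(T^{1-\alpha/4}+T^{1/2+\alpha}\sqrt{1+\Phi_T}\big).
\end{equation}
Its best order is $T^{9/10}(1+\Phi_T)^{1/10}$. Faster rates are known with simpler constraints. The order $1+\Phi_T$ is attained in centralized strongly convex optimization \cite{Mokhtari}, and \cite{Yan} gives fast rates for games without shared constraints. Closest to our upper bounds, Bianchi et al.\ \cite{Bianchi} obtain a tracking error proportional to the primal-dual drift, for full-rank equality constraints and no local constraints.

In these analyses the feasible sets do not depend on past actions. With batteries they do. The model of \cite{Xie} contains the storage dynamics, but its proof treats the local sets as fixed. Feedback equilibrium seeking \cite{FES} allows dynamics, but needs a stable plant with a steady-state map, whereas a battery is an integrator. Time-coupled P2P trading is studied as an online optimization problem in \cite{Liu}. We know of no earlier path-length bound against a GNE path that evolves with its own stored energy.

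For the market of \cite{Xie}, with bounded data and a feasible equilibrium path, we prove the following.
\begin{itemize}
\item A distributed algorithm with one exchange of messages per period has regret and violation $\mathcal O(1+T/L+L\Phi_T)$, where $L$ is a free parameter. This gives $\mathcal O(\sqrt{TP})$ for a known bound $P\in[1,T]$ on $\Phi_T$. All constraints of the model are allowed, and no rank condition is needed.
\item If the grid limit is known not to bind and the loss index $\Lambda$ in \eqref{index} is below one, the bound is $\mathcal O(1+\Phi_T)$, without knowledge of $T$ or $\Phi_T$. In both results the total metering error is added to the bound.
\item If either $\Lambda>1$ or a binding grid limit is allowed, the order $\sqrt{TP}$ is optimal in the worst case, provided one load reading may be wrong by $e^{-\kappa\sqrt{TP}}$ for a constant $\kappa>0$.
\end{itemize}

Several tools come from earlier work. The benchmark follows the idea of policy regret \cite{Arora}. The algorithm is a variant of price relaxation for network flows \cite{Bertsekas}. Lemma~\ref{level} adapts the entropy inequalities of monotone difference schemes \cite{Crandall}, identity \eqref{stop} is standard for the stop operator of hysteresis theory \cite{Brokate}, and the division of time into blocks is as in \cite{Besbes}. The new ingredients are a ranking argument that limits how long energy can circulate among batteries, the loss inequality \eqref{loss}, and the construction behind the lower bound.

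Section II describes the market and expresses its equilibrium through prices. Section III gives the algorithm and the main theorems. Section IV analyzes two markets, one refuting \eqref{old} for the algorithm of \cite{Xie} and one proving the lower bound. Section V concludes, and the appendix proves the upper bounds.

\textit{Notations}: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ the $\ell_1$ norm and $\one$ the all-one vector. $\Pj_S$ is the projection onto $S$, $[y]_+=\max\{y,0\}$, $\sgn 0=0$ and $\osc y=\max_iy_i-\min_iy_i$. The letter $C$ denotes constants that depend only on the fixed parameters of the market, including its size and the bounds in Assumption~\ref{bounded}. They do not depend on $T$, on $L$ or on the data sequences.

\section{Problem Formulation}

\subsection{Network model}
There are $N\ge2$ prosumers on a connected undirected graph. Prosumer $i$ trades and communicates with its neighbors $j\in\mathcal N_i$. A message crosses one edge per period. We fix a rooted spanning tree and let $D$ be twice its depth.

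\subsection{Prosumer model}
We use the model of \cite{Xie} in shorter notation. The decision $x_i$ consists of the generation $g_i$, the charging and discharging powers $p_i^c,p_i^d$, the purchase $m_i$ from the main grid, and the purchases $q_{ij}$ from neighbors. The power limits are
\begin{equation}\label{box}
g_i\in[\underline g_i,\bar g_i],\quad p_i^c\in[0,\bar p_i^c],\quad p_i^d\in[0,\bar p_i^d],\quad q_{ij}\in[\underline q_{ij},\bar q_{ij}],
\end{equation}
with $\underline q_{ij}\le0\le\bar q_{ij}$. The battery has efficiencies $\eta_i^c,\eta_i^d\in(0,1]$ and round-trip efficiency $\varrho_i=\eta_i^c\eta_i^d$. Its \emph{output} is $u_i=p_i^d-p_i^c$ and its \emph{drift} is $v_i=\eta_i^cp_i^c-p_i^d/\eta_i^d$. With one period as the unit of time, the stored energy satisfies $s_i(1)\in[\underline s_i,\bar s_i]$ and
\begin{equation}\label{soc}
s_i(t+1)=s_i(t)+v_i(t)\in[\underline s_i,\bar s_i].
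\end{equation}
The net load $\ell_i(t)$ must be met:
\begin{equation}\label{balance}
g_i+u_i+m_i+\sum\nolimits_{j\in\mathcal N_i}q_{ij}=\ell_i(t).
\end{equation}
The shared constraints are reciprocity and the grid limit,
\begin{equation}\label{shared}
q_{ij}+q_{ji}=0,\qquad M:=\sum\nolimits_i m_i\in\M,
\end{equation}
where $\M$ is a closed interval, possibly $\R$. The cost of prosumer $i$ is
\begin{equation*}
J_{i,t}(x)=a_i^gg_i^2+b_i^gg_i+a_i^c(p_i^c)^2+a_i^d(p_i^d)^2+c_tm_iM+\sum\nolimits_{j\in\mathcal N_i}\big(a^{tr}q_{ij}^2+d_{ij}q_{ij}\big),
\end{equation*}
with $a_i^g,a_i^c,a_i^d,a^{tr}>0$ and $d_{ij}=d_{ji}>0$.

After acting in period $t$, prosumer $i$ learns the tariff $c_t$ and a reading $\hat\ell_i(t)$ of its load. In \cite{Xie} the readings are exact.

\begin{assumption}\label{bounded}
There are known constants with $0<\underline c\le c_t\le\bar c$ and $|\ell_i(t)|,|\hat\ell_i(t)|\le\bar\ell$ for all $i$ and $t$.
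\end{assumption}

\subsection{Energy trading game}
Let $X_t(s)$ be the set of profiles satisfying \eqref{box}--\eqref{shared} in period $t$ when the stored energy is $s$. Let $F_t=(\nabla_{x_i}J_{i,t})_i$. A variational GNE (v-GNE) is a point $x\in X_t(s)$ with $\langle F_t(x),x'-x\rangle\ge0$ for all $x'\in X_t(s)$.

The \emph{equilibrium path} is the outcome of clearing the market exactly in every period. It starts from $s^*(1)=s(1)$. The profile $x^*(t)$ is the v-GNE on $X_t(s^*(t))$, and $s^*(t+1)=s^*(t)+v^*(t)$. This path does not depend on the algorithm.

\begin{assumption}\label{feasible}
$X_t(s^*(t))\neq\emptyset$ for $t=1,\dots,T$.
\end{assumption}

We call the market \emph{uncongested} if replacing $\M$ by $\R$ leaves the equilibrium path unchanged. This holds, for example, if $M^*(t)$ is always in the interior of $\M$.

\subsection{Uniqueness and price form of the GNE}
The response of a generator to a price $\pi$, and that of a trade to a price difference $y$, are
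\begin{equation*}
G_i(\pi)=\Pj_{[\underline g_i,\bar g_i]}\Big(\frac{\pi-b_i^g}{2a_i^g}\Big),\qquad
Q_{ij}(y)=\Pj_{[\underline q_{ij},\bar q_{ij}]\cap[-\bar q_{ji},-\underline q_{ji}]}\Big(\frac{y}{4a^{tr}}\Big).
\end{equation*}
Note that $Q_{ji}(-y)=-Q_{ij}(y)$. The response of a battery to $(\pi,s)$ is the minimizer of $a^c(p^c)^2+a^d(p^d)^2-\pi u$ under its power limits and $s+v\in[\underline s,\bar s]$. We write $u(\pi,s)$ and $v(\pi,s)$ for its output and drift, and omit the index $i$ when discussing one battery.

\begin{lemma}\label{response}
Let $f(\pi)=\eta^c\Pj_{[0,\bar p^c]}(-\frac{\pi}{2a^c})-\frac1{\eta^d}\Pj_{[0,\bar p^d]}(\frac{\pi}{2a^d})$. The battery response is given by
\begin{gather}
s+v=\Pj_{[\underline s,\bar s]}\big(s+f(\pi)\big),\label{drift}\\
p^c=k+B/\varrho,\qquad p^d=\eta^d[-v]_++B,\qquad k=[v]_+/\eta^c,\label{powers}\\
B=\Pj_{[0,\,\min\{\bar p^d,\varrho(\bar p^c-k)\}]}\Big(-\varrho\,\frac{(1-\varrho)\pi+2a^ck}{2(a^c+\varrho^2a^d)}\Big).\label{burn}
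\end{gather}
\end{lemma}
\begin{proof}
Without the energy limits, the minimizer is $p^c=\Pj_{[0,\bar p^c]}(-\frac\pi{2a^c})$, $p^d=\Pj_{[0,\bar p^d]}(\frac\pi{2a^d})$, with drift $f(\pi)$. If it respects those limits, it is the response. In that case \eqref{burn} gives $B=0$, because $\pi\ge0$, or $k=\bar p^c$, or $2a^ck=-\pi$.

Otherwise the violated limit is active at the optimum, which gives \eqref{drift}. The nonnegative pairs with drift $v$ are those in \eqref{powers} with $B\ge0$. For $\pi\ge0$ the objective increases with $B$, so $B=0$. For $\pi<0$ we have $v\ge0$, and minimizing the quadratic in $B$ under the power limits gives \eqref{burn}.
\end{proof}

The term $B$ describes simultaneous charging and discharging, which the model permits. It vanishes if $\varrho=1$. By the formulas above, there is $\bar\pi>0$, independent of $s$, such that all generator and battery responses are constant in $\pi$ on $[\bar\pi,\infty)$ and on $(-\infty,-\bar\pi]$. Let $\bar m$ be $\bar\ell$ plus the largest value of $|g_i+u_i+\sum_jq_{ij}|$ over all $i$ under \eqref{box}. Define
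\begin{equation}\label{hdef}
Z=N\bar m+\frac{\bar\pi}{\underline c},\qquad
h(\sigma)=\Pj_{[-Z,Z]}\Big(\frac{\sigma-\Pj_\M(\sigma/(N+1))}{N}\Big).
\end{equation}
The slopes of $h$ lie in $[0,1/N]$, and in $[0,1/(N+1)]$ if $\M=\R$.

\begin{theorem}\label{prices}
Let Assumption~\ref{bounded} hold and $X_t(s)\ne\emptyset$. There is a unique v-GNE. A profile is this v-GNE if and only if it satisfies \eqref{balance} and there are $z_0\in\R$ and $z\in\R^N$ such that battery $i$ responds to $(c_tz_i,s_i)$ and
\begin{equation}\label{kkt}
g_i=G_i(c_tz_i),\quad q_{ij}=Q_{ij}(c_t(z_i-z_j)),\quad m_i=z_i-z_0,\quad M=\Pj_\M(z_0).
\end{equation}
The prices can be chosen with $z_0=h(\one^\tp z)$ and $|z_i|\le Z+\bar m$. If $\M=\R$, then $z_i=m_i+M$.
\end{theorem}
\begin{proof}
The map $F_t$ is the gradient of the strongly convex function obtained from $\sum_iJ_{i,t}$ by replacing $c_tM^2$ with $\frac{c_t}2(M^2+\sum_im_i^2)$. The v-GNE is its unique minimizer on the polyhedron $X_t(s)$, so the KKT conditions are necessary and sufficient. Attach the multiplier $-c_tz_i$ to \eqref{balance} and eliminate $q_{ji}=-q_{ij}$, which cancels $d_{ij}$. The conditions for the generators, batteries and trades are then the stated responses. The condition for $m_i$ is $z_i=m_i+M+\nu$, with $\nu$ normal to $\M$ at $M$. With $z_0=M+\nu$, this is \eqref{kkt}.

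Suppose $z_0>Z$. Since $|m_i|\le\bar m$ and $|M|\le Z$, the point $M$ is the right endpoint of $\M$ and equals $\Pj_\M(Z)$. Subtract $z_0-Z$ from $z_0$ and from every $z_i$. Then $c_tz_i\ge\bar\pi$ still holds, so no response changes. The case $z_0<-Z$ is symmetric. Finally, solving $\one^\tp z=Nz_0+\Pj_\M(z_0)$ with $|z_0|\le Z$ gives $z_0=h(\one^\tp z)$.
\end{proof}

Uniqueness is also shown in \cite{Xie}, and nodal prices of this kind appear in \cite{LeCadre}.

\section{Online Algorithm}

\subsection{Algorithm design}
Each prosumer keeps one normalized price $z_i$. Put
\begin{equation*}
\beta=\frac{\bar c\,\max_i|\mathcal N_i|}{4a^{tr}},\qquad H_i(z,c)=\beta z_i-\sum\nolimits_{j\in\mathcal N_i}Q_{ij}(c(z_i-z_j)).
\end{equation*}
The algorithm has an integer parameter $L\ge1$ and refreshes the tariff every $L$ periods: $\hat c_t=c_{1+L\lfloor(t-1)/L\rfloor}$. For $L=1$ we have $\hat c_t=c_t$.

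\begin{algorithm}[h]
\caption{Online price iteration for prosumer $i$}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} $z_i(t)=0$ for $t\le0$. In period $1$, play $g_i=\underline g_i$ and set the other decisions to zero.
\For{$t=1$ to $T$}
\State Observe $c_t$ and $\hat\ell_i(t)$, and find $z_i(t)$ from
\begin{equation}\label{update}
(1+\beta)z_i(t)+G_i(\hat c_tz_i(t))+u_i\big(\hat c_tz_i(t),s_i(t+1)\big)
=\hat\ell_i(t)+H_i(z(t-1),\hat c_t)+h\big(\one^\tp z(t-D)\big).
\end{equation}
\State In period $t+1$, play the battery response to $(\hat c_tz_i(t),s_i(t+1))$ and
\begin{equation*}
g_i=G_i(\hat c_tz_i(t)),\quad q_{ij}=Q_{ij}\big(\hat c_t(z_i(t-1)-z_j(t-1))\big),\quad m_i=\hat\ell_i(t)-g_i-u_i-\sum\nolimits_jq_{ij}.
\end{equation*}
\EndFor
\end{algorithmic}
\end{algorithm}

The left side of \eqref{update} is continuous and piecewise linear in $z_i(t)$, with slope at least $1+\beta$. The scalar equation therefore has a unique solution. The energy $s_i(t+1)$ is already known at the end of period $t$.

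\begin{remark}
The delayed sum in \eqref{update} is computed on the tree. In period $t$, a node of depth $k$ sends its parent the sum of $z_j(t-D/2+k)$ over its subtree, and the totals are passed back down. Each node also sends its price to its neighbors. Thus an edge carries at most two numbers per direction and period. No load or local cost function is transmitted.
\end{remark}

\subsection{Regret analysis}
We use the dynamic regret of \cite{Xie},
\begin{equation*}
R_i(T)=\sum\nolimits_{t=1}^T\big[J_{i,t}(x_i(t),x_{-i}^*(t))-J_{i,t}(x^*(t))\big].
\end{equation*}
Infeasible play can make it negative, so we also bound the violation $V(T)$. This is the sum, over all periods, of the absolute residuals of the equalities in \eqref{balance} and \eqref{shared} and of the distance from $M(t)$ to $\M$. The tracking error is $E(T)=\sum_{t=1}^T\|x(t)-x^*(t)\|$. The path length, tariff variation and metering error are
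\begin{equation*}
\Phi_T=\sum_{t=1}^{T-1}\|x^*(t+1)-x^*(t)\|,\quad
\Gamma_T=\sum_{t=1}^{T-1}|c_{t+1}-c_t|,\quad
\Delta_T=\sum_{t=1}^T\|\hat\ell(t)-\ell(t)\|.
\end{equation*}
Finally, the \emph{loss index} is
\begin{equation}\label{index}
\Lambda=(N+1)\,\bar c\,\max_i\gamma_i,\qquad \gamma_i=\frac{1-\varrho_i}{2\varrho_ia_i^d}.
\end{equation}
It is zero for lossless batteries.

\begin{theorem}\label{main}
Under Assumptions~\ref{bounded} and~\ref{feasible}, Algorithm~\ref{alg} satisfies \eqref{box}, \eqref{soc} and reciprocity in every period. For all $i$ we have $|R_i(T)|+V(T)\le C\,E(T)$, and the following bounds hold.
\begin{enumerate}
\item For every $L\ge1$,
\[E(T)\le C\,(1+T/L+L\Phi_T+\Delta_T).\]
In particular, if $\Phi_T\le P$ with $1\le P\le T$, then $L=\lceil\sqrt{T/P}\rceil$ gives $E(T)\le C(\sqrt{TP}+\Delta_T)$.
\item For $L=1$, $E(T)\le C\big(\sqrt{T(1+\Phi_T+\Gamma_T)}+\Delta_T\big)$.
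\item Suppose the market is uncongested and the algorithm uses $L=1$ and $\M=\R$ in \eqref{hdef}. Then $E(T)\le C\big(\sqrt{T(1+\Phi_T)}+\Delta_T\big)$. If also $\Lambda<1$, then
\[E(T)\le\frac{C}{1-\Lambda}\,(1+\Phi_T+\Delta_T).\]
\item Suppose $\M=\R$ and $L=1$. Let $\tilde x(t)$ be the v-GNE on $X_t(s(t))$, that is, at the energy actually stored by the algorithm. For every $\Lambda$,
\[\sum\nolimits_{t=1}^T\|x(t)-\tilde x(t)\|\le C\,(1+\Phi_T+\Gamma_T+\Delta_T).\]
\end{enumerate}
\end{theorem}
The appendix contains the proof.

\begin{remark}
With exact readings and $L=\lceil T^\alpha\rceil$, part 1 gives $\mathcal O(T^{1-\alpha}+T^\alpha\Phi_T)$. Since $\Phi_T\le CT$, this is never of larger order than \eqref{old}. For bounded $\Phi_T$, the best order drops from $T^{9/10}$ to $\sqrt T$, and to a constant in uncongested markets with $\Lambda<1$.

The linear dependence on $\Phi_T$ cannot be improved for $V(T)$. Take $\M=\R$, set all limits in \eqref{box} to zero, and let the only nonzero load be $\ell_1(t)=\pm P/(2T)$ with independent fair signs. Then $\Phi_T\le P$, while every online algorithm has $\mathbb E V(T)\ge P/2$.
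\end{remark}

The next theorem shows that neither hypothesis of the linear bound in part 3 can be dropped, and that the threshold $1$ cannot be raised.

\begin{theorem}\label{lower}
Fix efficiencies with $\varrho=\eta^c\eta^d<1$, and let either
\[\text{(a) }\M=\R\text{ and }\Lambda>1,\qquad\text{or}\qquad\text{(b) }\M=\{0\}\text{ and }\Lambda>0.\]
There are a market with these values and $c_t\equiv1$, and constants $\kappa,T_0>0$, with the following property. For all $T\ge T_0$ and $1\le P\le T$, there are two load sequences that differ only in period $1$ and have the same readings. Both satisfy Assumptions~\ref{bounded} and~\ref{feasible}, $\Phi_T\le P$ and $\Delta_T\le e^{-\kappa\sqrt{TP}}$. Every algorithm that respects \eqref{box} and sees the loads only through the readings has, on at least one of the two sequences,
\[\max\big\{\mathbb ER_1(T),\dots,\mathbb ER_N(T),\mathbb EV(T)\big\}\ge\kappa\sqrt{TP}.\]
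The algorithm may be centralized and randomized, and may know all readings in advance.
\end{theorem}
The proof is in Section IV-B.

\begin{remark}
The metering error in Theorem~\ref{lower} cannot be set to zero. With exact readings, a center that knows every cost function could compute $x^*(t-1)$ exactly and play it in period $t$, which gives $E(T)\le C+\Phi_T$. The theorem shows that this guarantee can be lost through a single exponentially small error.
\end{remark}

\section{Case Studies}
Both cases are treated analytically.

\subsection{A two-prosumer market with linear regret for the earlier algorithm}
Take $N=2$, $c_t=1$, $\ell(t)=(-1,2)$ and $\M=[-6,6]$, and set all limits in \eqref{box} to zero. To meet the compactness assumption of \cite{Xie}, restrict $m_i$ to $[-3,3]$. Then $m^*(t)=(-1,2)$ and $\Phi_T=0$, so \eqref{old} is $o(T)$.

Run \cite[Algorithm 1]{Xie} with all weights equal to $1/2$ and a learning rate $\rho=\rho(t)\in(0,1)$ of order $t^{-\alpha}$, where $0<\alpha<1/2$. Its primal update has the form
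\[m(t+1)=(1-\rho)m(t)+\rho\,\Pj_{[-3,3]^2}\big(m(t)-\rho\,[(I+\one\one^\tp)m(t)+\zeta(t)]\big).\]
Here $\zeta(t)$ is linear in the estimation errors and in $\rho$ times the multipliers. The estimates and multipliers are updated by convex combinations with bounded terms, followed at most by a projection onto an orthant, so they stay bounded. Hence $m(t+1)-m(t)=\mathcal O(\rho^2)$. Each estimation error obeys $e(t+1)=(1-\rho/2)e(t)+\mathcal O(\rho^2)$ and tends to zero. Thus $\zeta(t)\to0$, and for large $t$,
\[\|m(t+1)\|\le(1-\rho^2)\|m(t)\|+o(\rho^2).\]
Since $\sum_t\rho(t)^2=\infty$, we get $m(t)\to0$. The regret of prosumer 1 in period $t$ is $(m_1(t)+1)^2$, so $R_1(T)/T\to1$. Therefore \cite[Theorem 2]{Xie} does not hold as stated. The cause is the factor $\rho$ in front of the bounded multipliers, which removes the balance constraint in the limit.

\subsection{A market that amplifies errors: proof of Theorem~\ref{lower}}
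When one battery charges, it raises the prices of the others and makes them discharge. Because of losses, this can create more free room than it fills. We repeat this transfer many times.

\emph{Step 1: the market.} Let $\chi=1/(N+1)$ in case (a) and $\chi=1/N$ in case (b). Put $\lambda=N(1-N\chi)$, so that $(N+1)\lambda$ equals $N$ or $0$, respectively. Choose $N\ge3$ with
\begin{equation}\label{chooseN}
\Lambda\,(N-1-1/\varrho)>(N+1)\lambda.
\end{equation}
The graph is complete, $d_{ij}=1$ and $b_i^g=0$. All batteries have the same $a^c$ and have $a^d=(N+1)(1-\varrho)/(2\varrho\Lambda)$, so the loss index is $\Lambda$. Prosumer 1 has zero battery power limits and a generator whose output, measured from a baseline, may have either sign. The others have no generator. Their batteries have $\bar s-\underline s=\eta^c$ and start full.

Put $\kappa_g=1/(2a_1^g)$ and $\kappa_q=1/(4a^{tr})$. We choose $a^c$, $\kappa_g$ and $\kappa_q$ below. The remaining power limits and $\bar\ell$ are chosen last, so large that they are never reached.

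By Theorem~\ref{prices}, a price vector $z$ with battery outputs $u$ gives the v-GNE whenever
\begin{equation}\label{linear}
Az+u=\ell,\qquad A=I-\chi\one\one^\tp+\kappa_g(I-\Pi)+\kappa_q(NI-\one\one^\tp),
\end{equation}
where $\Pi=\operatorname{diag}(0,1,\dots,1)$. By Lemma~\ref{response}, a full battery with $z_j\le0$ stays full and has output $\kappa_bz_j$, where $\kappa_b=(1-\varrho)^2/(2(a^c+\varrho^2a^d))$.

\emph{Step 2: load patterns.} For $k\ge2$ and a gain $r\ge1$, set
\[z_1=u_1=0,\qquad z_k=-2a^c,\ u_k=-1,\qquad z_j=y:=\frac{2a^dr\varrho}{N-2},\ u_j=\frac{r\varrho}{N-2}\quad(j\ne1,k),\]
and let $\ell^{k,r}=Az+u$. These prices and outputs give the v-GNE for the load $\ell^{k,r}$ when the energy limits permit them.

Define $\delta$ by $(A+\kappa_b\Pi)\delta=\kappa_b\Pi z-u$. Then $(A+\kappa_b\Pi)(z-\delta)=\ell^{k,r}$. Hence $z-\delta$ gives the v-GNE for the same load with all batteries full, provided
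\begin{equation}\label{negative}
z_j-\delta_j<0\qquad\text{for all }j\ge2.
\end{equation}
The matrix $A+\kappa_b\Pi$ is positive definite even without its $\kappa_q$ term. As $\kappa_q\to\infty$, the vector $\delta$ therefore stays bounded and $(NI-\one\one^\tp)\delta\to0$. Summing the rows of its defining equation shows that $\delta\to\bar\delta\one$, where
\[\bar\delta=\frac{\kappa_b((N-2)y-2a^c)+1-r\varrho}{\lambda+\kappa_g+(N-1)\kappa_b}.\]
The inequality $\bar\delta>y$ is equivalent to
\[1-r\varrho-2a^c\kappa_b>y\,(\lambda+\kappa_g+\kappa_b).\]
At $r=1$ and $a^c=\kappa_g=0$ we have $(1-\varrho)/y=\frac{(N-2)\Lambda}{N+1}$ and $\kappa_b=\frac{(1/\varrho-1)\Lambda}{N+1}$, so this is exactly \eqref{chooseN}. By continuity we can fix $a^c,\kappa_g>0$ and $r_0\in(1,2]$ such that $\bar\delta>y$ for both $r\in\{1,r_0\}$.

By \eqref{balance}, the net purchase $\sum_jq_{1j}$ at the prices $z-\delta$ exceeds that at the prices $z$ by $(\kappa_g+1)\delta_1-\chi\one^\tp\delta$. This tends to $(\kappa_g+\lambda/N)\bar\delta>0$. Fix $\kappa_q$ so large that, for all $k$ and both gains, \eqref{negative} holds and this excess is at least some $\omega>0$. All these relations scale linearly when the load is multiplied by $\xi\in[0,1]$.

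\emph{Step 3: the two sequences.} Let $\tau=\lceil C_1\sqrt{T/P}\rceil$ with a large constant $C_1\ge1$, and put
\[n=\lfloor(T-1)/\tau\rfloor,\qquad \epsilon=\tfrac12\big(1+(r_0-1)/N\big)^{-\lfloor n/2\rfloor}.\]
Call the sequences $\mathsf F$ and $\mathsf H$. The readings in both equal the loads of $\mathsf F$. Let $\phi_j=(\bar s-s_j^*)/\eta^c$, $j\ge2$, be the free room along the equilibrium path of $\mathsf H$.

In period 1 the load of $\mathsf F$ is zero. The load of $\mathsf H$ is given by \eqref{linear} with $u_2=\varrho\epsilon$, $z_2=2a^d\varrho\epsilon$ and all other entries zero. This creates the room $\phi_2=\epsilon$.

From period 2 on, the loads agree and are constant on phases of $\tau$ periods, the last of which may be cut short. At the start of a phase, choose $k$ with the largest $\phi_k$. Take $r=r_0$ if $\sum_j\phi_j<1/2$, and $r=1$ otherwise. The load in the phase is $\xi_t\ell^{k,r}$, with $\xi_t=\phi_k/\tau$ fixed at its start.

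Along $\mathsf F$ all batteries stay full. Along $\mathsf H$, a complete phase fills battery $k$ exactly and adds $r\phi_k/(N-2)$ to the room of each other battery. The total room grows by $(r-1)\phi_k$ and never exceeds $1$, so the energy limits permit these responses. While the total is below $1/2$, each phase multiplies it by at least $1+(r_0-1)/N$. It is therefore at least $1/2$ after $\lfloor n/2\rfloor$ phases, and from then on $\phi_k\ge1/(2N)$. Hence
\begin{equation}\label{amplitudes}
\xi_t\le1/\tau\le1/C_1,\qquad\sum\nolimits_{t\ge2}\xi_t\ge n/(4N).
\end{equation}

Both equilibrium paths are constant within phases and have norm at most $C\xi_t$. Thus $\Phi_T\le C(\epsilon+(n+1)/\tau)\le C(\epsilon+2P/C_1)$ and $\Delta_T\le C\epsilon$, with $C$ independent of $C_1$. Also $n\ge\sqrt{TP}/(C_1+1)-2$. Taking $C_1$ large, then $T_0$ large and $\kappa$ small, gives the stated bounds on $\Phi_T$ and $\Delta_T$.

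\emph{Step 4: regret.} Put $\xi_1=\epsilon$. We have $m_i(m_i+\mu)\ge-\mu^2/4$ for all $\mu$, and $\|x^*(t)\|\le C\xi_t$. Hence, on either path and for any action $x_i$,
\[J_{i,t}(x_i,x^*_{-i}(t))-J_{i,t}(x^*(t))\ge\sum\nolimits_j\big(q_{ij}-q_{ij}^*(t)\big)-C\xi_t^2.\]
Apply this with the path of $\mathsf H$ for $i=1$ and the path of $\mathsf F$ for $i\ge2$. Reciprocity gives $\sum_{i\ge2}\sum_jq_{ij}^{\mathsf F}=-\sum_jq_{1j}^{\mathsf F}$. The algorithm's trades satisfy $\sum_t\sum_{i,j}q_{ij}(t)\ge-V^{\mathsf F}(T)$. By Step 2, every action sequence therefore satisfies
\[R_1^{\mathsf H}(T)+\sum_{i\ge2}R_i^{\mathsf F}(T)+V^{\mathsf F}(T)\ge\sum_{t\ge2}(\omega\xi_t-C\xi_t^2)-C\epsilon\ge\frac{\omega n}{8N}-C\epsilon.\]
The last step uses \eqref{amplitudes} and $C_1\ge2C/\omega$. The actions have the same law under both sequences, since the readings agree. Taking expectations, one of the $N+1$ terms on the left is at least $\kappa\sqrt{TP}$, after decreasing $\kappa$ and increasing $T_0$ if necessary. \hfill$\square$

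\section{Conclusion}
With bounded data and a feasible equilibrium path of known length bound $P$, a price iteration tracks the P2P market with storage at regret and violation of order $\sqrt{TP}$ plus the metering error. In uncongested markets with loss index below one, the order is $1+\Phi_T$ plus that error. Under exponentially small metering errors, the square-root order is unavoidable in the worst case above the threshold or with congestion. We have not settled the case $\Lambda=1$, and part 4 of Theorem~\ref{main} is proved only without a grid limit. The dependence on $N$ is not optimized, and the constants that our proof gives for the square-root bounds can grow exponentially with $N$.

\appendix[Proof of Theorem \ref{main}]

We first collect the properties of a single battery.

\begin{lemma}\label{battery}
\begin{enumerate}
\item The response is a Lipschitz function of $(\pi,v)$. For fixed $\pi$, the output $u$ is a function of $v$ with slopes in $[-1/\eta^c,-\eta^d]$.
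\item For fixed $s$, the output is nondecreasing and the drift is nonincreasing in $\pi$. Both are Lipschitz, uniformly in $s$, and $v(0,s)=0$.
\item Let $(u,v)$ and $(u',v')$ belong to the responses to $(\pi,s)$ and $(\pi',s')$, and put $\varepsilon=|s+v-s'-v'|-|s-s'|$. Then
\begin{align}
\sgn(\pi-\pi')(u-u')&\ge\varepsilon/\eta^c-\gamma|\pi-\pi'|,\label{loss}\\
|v-v'|&\le C|\pi-\pi'|-\varepsilon.\label{driftbound}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
1) Lipschitz continuity follows from \eqref{powers} and \eqref{burn}. For $\pi\ge0$ we have $u=-\eta^dv$. For $\pi\le0$ we have $u=-k-(1/\varrho-1)B$. The slopes of $B$ in $k$ lie in $[-\varrho,0]$, so those of $u$ in $k=v/\eta^c$ lie in $[-1,-\varrho]$.

2) Adding the optimality inequalities at two prices gives $(\pi-\pi')(u-u')\ge0$. The other claims follow from \eqref{drift} and part 1.

3) Let $(u'',v'')$ belong to the response to $(\pi',s)$. By \eqref{drift}, both $s+v(\pi',s)$ and $-v(\pi',s)$ are nondecreasing in $s$. Their sum is $s$, so
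\begin{equation}\label{stop}
|s+v''-s'-v'|+|v''-v'|=|s-s'|.
\end{equation}
Hence $\varepsilon\le|v-v''|-|v''-v'|$. This gives $|v-v'|+\varepsilon\le2|v-v''|$ and proves \eqref{driftbound}.

For fixed $s$, consider
\[u+v/\eta^c+\gamma\pi=\gamma\pi-(1/\varrho-1)p^d.\]
This is nondecreasing in $\pi$. Indeed, for $\pi\ge0$ the slope of $p^d$ is at most $1/(2a^d)$. For $\pi\le0$, the power $p^d=B$ is zero unless the energy limit binds, and where it binds $k$ is constant and $B$ is nonincreasing in $\pi$. Since $v$ is nonincreasing in $\pi$, we obtain
\[\sgn(\pi-\pi')(u-u'')\ge|v-v''|/\eta^c-\gamma|\pi-\pi'|.\]
Together with $|u''-u'|\le|v''-v'|/\eta^c$ from part 1, this proves \eqref{loss}.
\end{proof}

Write $\hat x(t)=x(t+1)$ for the profile computed from the data of period $t$, and $\hat s(t)=s(t+1)$. The batteries are idle in period 1, so $\hat s(1)=s^*(1)$. By \eqref{update},
\[(1+\beta)z_i(t)=\beta z_i(t-1)+\hat m_i(t)+h(\one^\tp z(t-D)).\]
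Since $|\hat m_i(t)|\le\bar m$, induction gives $|z_i(t)|\le Z+\bar m$. We also have
\begin{equation}\label{shift}
E(T)\le C+\Phi_T+\sum\nolimits_{t=1}^T\|\hat x(t)-x^*(t)\|.
\end{equation}

For $c\in[\underline c,\bar c]$, taking secant slopes of the $Q_{ij}$ gives $H(z,c)-H(z',c)=K(z-z')$. The matrix $K$ is symmetric and satisfies $K\one=\beta\one$. Its entries are nonnegative by the choice of $\beta$. Similarly, $h(\sigma)-h(\sigma')=\frac\vartheta N(\sigma-\sigma')$ with $0\le\vartheta\le\bar\vartheta$. Here $\bar\vartheta=1$ in general, and $\bar\vartheta=N/(N+1)$ if $\M=\R$. The difference of two equations of the form \eqref{update} therefore reads
\begin{equation}\label{error}
(1+\beta)\delta(t)+b(t)=K(t)\delta(t-1)+\frac{\vartheta(t)}N\one\one^\tp\delta(t-D)+e(t),
\end{equation}
where $\delta$ is the difference of prices, $b$ is the difference of generator and battery outputs, and $e$ collects the remaining terms.

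\begin{lemma}\label{level}
Let \eqref{error} hold on an interval $\mathcal I$ of periods, with $\|\delta(t)\|\le C$ at all times involved. For every $\theta\ge0$,
\begin{equation}\label{entropy}
\sum_{t\in\mathcal I}\ \sum_{i:\,\delta_i(t)>\theta}\big[b_i(t)+(1-\bar\vartheta)(\delta_i(t)-\theta)\big]\le C+\sum_{t\in\mathcal I}\|e(t)\|_1.
\end{equation}
The same holds for $(-\delta,-b)$. In particular,
\begin{equation}\label{signs}
\sum_{t\in\mathcal I}\sum_i\big[\sgn(\delta_i(t))\,b_i(t)+(1-\bar\vartheta)|\delta_i(t)|\big]\le C+2\sum_{t\in\mathcal I}\|e(t)\|_1.
\end{equation}
\end{lemma}
\begin{proof}
Let $Y(t)=\sum_i[\delta_i(t)-\theta]_+$. Subtract $(1+\beta)\theta$ from row $i$ of \eqref{error}. Since $K\one=\beta\one$ and $\theta\ge\vartheta\theta$,
\[(1+\beta)(\delta_i(t)-\theta)+b_i(t)\le\sum\nolimits_jK_{ij}(t)[\delta_j(t-1)-\theta]_++\frac{\bar\vartheta}NY(t-D)+|e_i(t)|.\]
Sum over the $i$ with $\delta_i(t)>\theta$. The columns of $K$ sum to $\beta$, so
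\begin{equation}\label{onestep}
(1+\beta)Y(t)+\sum_{i:\,\delta_i(t)>\theta}b_i(t)\le\beta Y(t-1)+\bar\vartheta Y(t-D)+\|e(t)\|_1.
\end{equation}
Summing over $t$ gives \eqref{entropy}, because $0\le Y\le C$. The system is invariant under a change of all signs. Adding the two versions at $\theta=0$ gives \eqref{signs}.
\end{proof}

Next we compare the algorithm with a profile that leaves the stored energy unchanged. The \emph{zero-drift response} to $\pi$ is given by \eqref{powers} and \eqref{burn} with $v=0$. Its output $u^0(\pi)=-(1/\varrho-1)B$ is nondecreasing in $\pi$. Its two powers are fixed multiples of $u^0(\pi)$, and both vanish if $\varrho=1$.

Let $x^0(z,c)$ be the profile with the zero-drift responses to the prices $cz_i$ and with
\[g_i=G_i(cz_i),\qquad q_{ij}=Q_{ij}(c(z_i-z_j)),\qquad m_i=z_i-h(\one^\tp z).\]
It is Lipschitz in $(z,c)$ on bounded sets. The following lemma is the main step. Its constant does not depend on the length of the interval.

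\begin{lemma}\label{interval}
Let $\mathcal I\subseteq\{1,\dots,T\}$ be an interval and let $z^\circ$ satisfy $|z_i^\circ|\le Z+\bar m$. Then $\sum_{t\in\mathcal I}\|\hat x(t)-x^*(t)\|\le C\,\Xi$, where
\[\Xi=1+\sum_{t\in\mathcal I}\big(\|x^*(t)-x^0(z^\circ,\hat c_t)\|+\|\hat\ell(t)-\ell(t)\|\big).\]
\end{lemma}
\begin{proof}
Put $\delta(t)=z(t)-z^\circ$ and
\begin{align*}
\psi_i(t)&=(G_i+u_i^0)(\hat c_tz_i(t))-(G_i+u_i^0)(\hat c_tz_i^\circ),\\
w_i(t)&=\hat u_i(t)-u_i^0(\hat c_tz_i(t)).
\end{align*}
Then \eqref{error} holds with $b=\psi+w$. Here $e_i(t)$ is $\hat\ell_i(t)$ minus the left side of \eqref{balance} evaluated at $x^0(z^\circ,\hat c_t)$. Since $x^*(t)$ satisfies \eqref{balance}, we have $\sum_{\mathcal I}\|e(t)\|_1\le C\Xi$. By monotonicity, $\sgn(\delta_i)\psi_i=|\psi_i|$.

\emph{Step 1: batteries.} Let $W_i^\pm=\sum_{\mathcal I}[\pm w_i(t)]_+$. By Lemma~\ref{battery}, $w_i(t)$ equals $-\hat v_i(t)$ times a factor in $[\eta_i^d,1/\eta_i^c]$. So $w_i(t)>0$ implies $z_i(t)>0$, and $w_i(t)<0$ implies $z_i(t)<0$. Moreover $|\sum_{\mathcal I}\hat v_i(t)|\le\bar s_i-\underline s_i$, which gives
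\begin{equation}\label{capacity}
W_i^+\le C(1+W_i^-),\qquad W_i^-\le C(1+W_i^+).
\end{equation}

Fix $i$ with $z_i^\circ\le0$ and use \eqref{entropy} at the level $\theta=-z_i^\circ$. Every $\psi_j(t)$ that appears in the sum is nonnegative. If $w_i(t)>0$, then $\delta_i(t)>\theta$, so every positive $w_i(t)$ appears. If a negative $w_j(t)$ appears, then $z_j(t)<0$ and $\delta_j(t)>\theta$, so $z_j^\circ=z_j(t)-\delta_j(t)<z_i^\circ$. Therefore
\begin{equation}\label{rank}
W_i^+\le C\Xi+\sum_{j:\,z_j^\circ<z_i^\circ}W_j^-.
\end{equation}
Take these prosumers in increasing order of $z_i^\circ$. For the first one, the sum in \eqref{rank} is empty. Induction with \eqref{capacity} and \eqref{rank} gives $W_i^++W_i^-\le C\Xi$ for all of them.

For $z_i^\circ>0$, apply \eqref{entropy} to $(-\delta,-b)$ at the level $z_i^\circ$. This gives $W_i^-\le C\Xi+\sum_{j:\,z_j^\circ>z_i^\circ}W_j^+$, and we use induction in decreasing order. Hence $\sum_{\mathcal I}\|w(t)\|_1\le C\Xi$.

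\emph{Step 2: outputs and price differences.} Inequality \eqref{signs} and Step 1 give $\sum_{\mathcal I}\|\psi(t)\|_1\le C\Xi$. The delayed term in \eqref{error} is the same in every row, and $\osc(K\delta)\le\beta\osc\delta$. Hence
\[(1+\beta)\osc\delta(t)\le\beta\osc\delta(t-1)+2\|b(t)\|_1+2\|e(t)\|_1.\]
Summing over $t$ and using the boundedness of $\delta$ gives $\sum_{\mathcal I}\osc\delta(t-1)\le C\Xi$.

\emph{Step 3: decisions.} Compare $\hat x(t)$ with $x^0(z^\circ,\hat c_t)$. The generator part and the battery part of $\psi_i$ have the same sign, so each is at most $|\psi_i|$ in absolute value. The generations thus differ by at most $|\psi_i|$. By Lemma~\ref{battery} and the form of the zero-drift response, the battery powers differ by at most $C(|w_i|+|\psi_i|)$. The trades differ by at most $\beta\osc\delta(t-1)$. By the definition of $e_i$, the difference of the grid purchases is at most $|e_i|$ plus the sum of these differences. Hence $\sum_{\mathcal I}\|\hat x(t)-x^0(z^\circ,\hat c_t)\|\le C\Xi$, and the triangle inequality finishes the proof.
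\end{proof}

We now combine these lemmas.

\begin{proof}[Proof of Theorem~\ref{main}]
The responses satisfy \eqref{box} and \eqref{soc} by definition, and reciprocity follows from $Q_{ji}(-y)=-Q_{ij}(y)$. All decisions are bounded, the costs are uniformly Lipschitz on bounded sets, and $x^*(t)$ is feasible. Hence $|R_i(T)|+V(T)\le CE(T)$.

\emph{Block estimates.} Let $z^*(t)$ be the bounded prices of $x^*(t)$ from Theorem~\ref{prices}. For an interval $\mathcal I$ with first period $t_0$, let $\Phi_{\mathcal I}$ and $\Gamma_{\mathcal I}$ be the variations of $x^*$ and $c$ within $\mathcal I$. The sum of $v^*$ over $\mathcal I$ has norm at most $C$, and any two of its terms differ by at most $C\Phi_{\mathcal I}$. With Lemma~\ref{battery} this gives, for all $t\in\mathcal I$,
\begin{equation}\label{smalldrift}
\|x^*(t)-x^0(z^*(t),c_t)\|\le C\|v^*(t)\|\le C\big(1/|\mathcal I|+\Phi_{\mathcal I}\big).
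\end{equation}
We apply Lemma~\ref{interval} with $z^\circ=z^*(t_0)$.

For part 1, use the blocks of length at most $L$ on which $\hat c_t=c_{t_0}$. By \eqref{smalldrift} at $t_0$ and $\|x^*(t)-x^*(t_0)\|\le\Phi_{\mathcal I}$,
\[\sum\nolimits_{t\in\mathcal I}\|x^*(t)-x^0(z^\circ,\hat c_t)\|\le C(1+L\Phi_{\mathcal I}).\]
There are at most $1+T/L$ blocks. Summing over them and using \eqref{shift} proves part 1.

For part 2, $\hat c_t=c_t$, and we may use blocks of any length $\tau$. Replacing $c_{t_0}$ by $c_t$ in $x^0$ costs at most $C\Gamma_{\mathcal I}$ per period. Thus
\[E(T)\le C\big(1+T/\tau+\tau(\Phi_T+\Gamma_T)+\Delta_T\big).\]
Take $\tau=\lceil\sqrt{T/(1+\Phi_T+\Gamma_T)}\rceil$ and use $\Phi_T+\Gamma_T\le CT$.

In part 3, $x^*$ is the equilibrium path for $\M=\R$, so $z_i^*=m_i^*+M^*$. Hence $\|z^*(t)-z^\circ\|\le C\Phi_{\mathcal I}$. Using \eqref{smalldrift} at $t$ gives $\|x^*(t)-x^0(z^\circ,c_t)\|\le C(1/|\mathcal I|+\Phi_{\mathcal I})$. The argument for part 2 then applies without $\Gamma_T$, which proves the first claim of part 3.

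\emph{The linear bound in part 3.} Put $z^*(t)=z^*(1)$ for $t\le0$, and $\delta(t)=z(t)-z^*(t)$. By Theorem~\ref{prices},
\begin{equation}\label{static}
(1+\beta)z_i^*(t)+g_i^*(t)+u_i^*(t)=\ell_i(t)+H_i(z^*(t),c_t)+h(\one^\tp z^*(t)).
\end{equation}
Replace $z^*(t)$ by $z^*(t-1)$ in $H_i$ and by $z^*(t-D)$ in $h$. The errors made sum to at most $C\Phi_T$. Subtracting from \eqref{update} gives \eqref{error} with $b=\hat g-g^*+\hat u-u^*$ and $\sum_t\|e(t)\|_1\le C(\Phi_T+\Delta_T)$.

Let $\varepsilon_i(t)=|\hat s_i(t+1)-s_i^*(t+1)|-|\hat s_i(t)-s_i^*(t)|$. Since $\hat s(1)=s^*(1)$, we have $\sum_{t=1}^T\varepsilon_i(t)\ge0$. By \eqref{loss} and the monotonicity of $G_i$,
\[\sgn(\delta_i(t))\,b_i(t)\ge\frac{\varepsilon_i(t)}{\eta_i^c}-\frac{\Lambda}{N+1}|\delta_i(t)|.\]
Insert this in \eqref{signs}, where $1-\bar\vartheta=1/(N+1)$. We obtain
\[\frac{1-\Lambda}{N+1}\sum_{t=1}^T\|\delta(t)\|_1\le C(1+\Phi_T+\Delta_T).\]
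Summing \eqref{driftbound} gives $\sum_t|\hat v_i(t)-v_i^*(t)|\le C\sum_t|\delta_i(t)|$. By Lemma~\ref{battery}, the total error of the generator and battery decisions is then at most $C\sum_t\|\delta(t)\|_1$. The error of the trades in period $t$ is at most $C(\|\delta(t-1)\|+\|z^*(t)-z^*(t-1)\|)$. By \eqref{balance}, the error of the grid purchases is bounded by the other errors and the metering error. Now \eqref{shift} gives the claim.

\emph{Part 4.} Put $\Theta=1+\Phi_T+\Gamma_T+\Delta_T$. By \eqref{balance}, the total variation of $\ell$ is at most $C\Phi_T$. Subtract \eqref{update} at $t-1$ from \eqref{update} at $t\ge2$. This gives \eqref{error} with $\delta(t)=z(t)-z(t-1)$, with $b(t)$ the increment of $\hat g+\hat u$, and with $\sum_t\|e(t)\|_1\le C\Theta$.

Let $u_i'=u_i(c_{t-1}z_i(t-1),\hat s_i(t))$ be the output at the old price and the new energy. By \eqref{drift}, its drift lies between $0$ and $\hat v_i(t-1)$. By Lemma~\ref{battery}, $u_i'$ lies between the zero-drift output at that price and $\hat u_i(t-1)$. The zero-drift output itself lies between $0$ and $\hat u_i(t-1)$. Hence $|\hat u_i(t-1)-u_i'|=|\hat u_i(t-1)|-|u_i'|$. The responses are monotone and Lipschitz in the price, so
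\begin{align*}
\sgn(\delta_i(t))\,b_i(t)&\ge|\hat u_i(t)-u_i'|-|\hat u_i(t-1)-u_i'|-C|c_t-c_{t-1}|\\
&\ge|\hat u_i(t)|-|\hat u_i(t-1)|-C|c_t-c_{t-1}|.
\end{align*}
The first two terms telescope, and \eqref{signs} yields $\sum_t\|z(t)-z(t-1)\|\le C\Theta$.

Let $\tilde z(t+1)$ be the prices of $\tilde x(t+1)$. They satisfy the analogue of \eqref{static} with the data of period $t+1$ and the energy $s(t+1)$. By \eqref{update}, $z(t)$ satisfies the same equations up to an error of norm at most $Cr_t$, where
\[r_t=\sum_{k=t-D+1}^t\|z(k)-z(k-1)\|+|c_{t+1}-c_t|+\|\hat\ell(t)-\ell(t+1)\|.\]
Thus $z(t)-\tilde z(t+1)$ satisfies \eqref{error} with the same vector in all three time positions. Inequality \eqref{onestep} at $\theta=0$, for both signs, gives $\|z(t)-\tilde z(t+1)\|_1\le Cr_t$. Both profiles use the same stored energy, so $\|x(t+1)-\tilde x(t+1)\|\le Cr_t$. Since $\sum_{t<T}r_t\le C\Theta$, part 4 follows.
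\end{proof}

\begin{remark}
Parts 1--3 also hold when the local sets are fixed, as in the proof in \cite{Xie}, that is, when $s_i(t)$ in the energy limit is frozen at a constant. In that case no condition on $\Lambda$ is needed. To see this, define $x^0$ with the actual battery response. Then $w=0$ in Lemma~\ref{interval}, and the left side of \eqref{smalldrift} vanishes. Step 3 still applies, because for fixed $s$ both $k$ and $B$ are nonincreasing in $\pi$, so the powers are Lipschitz functions of the output. In the linear bound, $\sgn(\delta_i)b_i\ge0$ replaces \eqref{loss}.
\end{remark}

\end{document}
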